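# How many formulas does linear feasibility need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cramer's rule solves every nonsingular linear system with one formula, without any test or rounding. Solvers for $Ax>\mathbf 0$, by contrast, compare or round. This paper asks how much of that is necessary in exact rational arithmetic.

Let $A$ be an $M\times N$ integer matrix with $2\le N\le M$. A formula is a program of any length using only $+,-,\times,/$. The least number of formulas such that every feasible generic instance is solved by one of them lies between $\frac1N\binom{M-1}{N-1}$ and $\binom{M-1}{N-1}$.

If the entries are known to have at most $L$ bits, one formula is enough, but it computes with long numbers. For fixed dimensions, any list shorter than the lower threshold needs numbers of $\Theta(L^3)$ bits, whereas long enough lists need only $O(L)$. For $M=2N$ a large multiple of 4 and $L$ at least a constant times $M$, a single formula needs $2^{\Theta(M)}L^3$ bits.

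## Foreword

The question comes from Chan-Hon-Tong's self-concordant Perceptron [4], which applies a ceiling after its Newton steps. That paper states, without proof, that the numbers would otherwise grow exponentially, as in naive Gaussian elimination. But Gaussian elimination can be repaired without rounding [5]. The results below show that no such repair exists for linear inequalities, unless the code has exponentially many execution paths.

## Notations

$A_m$ is row $m$ of $A$, and $A_S$ is the submatrix with rows in $S$. Inequalities between vectors are componentwise. The *size* of a fraction $a/b$ in lowest terms is $\log_2\max(|a|,|b|)$. The *degree* of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. Throughout, $2\le N\le M$ and

$$K=\frac1M\binom MN=\frac1N\binom{M-1}{N-1},\qquad \Sigma=\sum_{j=1}^N\binom Mj .$$

Note that $K>1$ exactly when $N\le M-2$.

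## 1 Introduction

### 1.1 Linear feasibility

As in [4], the problem is to

$$\text{find } x\in X_A=\{\chi\in\mathbb Q^N,\ A\chi>\mathbf 0\}\quad\text{assuming } X_A\ne\emptyset .$$

An *instance* is an integer $M\times N$ matrix with $X_A\neq\emptyset$. It is *generic* if none of its $N\times N$ minors vanishes. It is an *$L$-instance* if its entries are at most $2^L$ in absolute value. Thus $L$ counts bits per entry here, while it is the total size in [4].

The self-concordant Perceptron runs a Newton descent on

$$F_A(v)=\tfrac12v^TAA^Tv-\sum_m\log v_m .$$

The minimizer $v^*$ satisfies $v^*_m(AA^Tv^*)_m=1$ and depends analytically on $A$. So $A^Tv^*$ is an analytic choice of a real solution, and there is no topological reason for a solver to branch.

### 1.2 Codes and formulas

#### 1.2.1 Execution paths

A *formula* is a finite sequence of instructions. Each one loads an entry of $A$, loads a rational constant, or applies $+,-,\times$ or $/$ to two earlier values. The output $x$ consists of $N$ designated values. The formula *solves* $A$ if it does not divide by zero and $Ax>\mathbf 0$. A list of formulas solves $A$ if one of its members does.

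Consider a code which handles its data by the four operations, comparisons and ceilings. An execution path records the outcomes of the comparisons and the values of the ceilings. Along one path these are constants, so the code unrolls into a list with one formula per path. A lower bound on the length of lists is therefore a lower bound on the number of paths of every such code.

#### 1.2.2 Binary size

A formula solves $A$ *with $h$ bits* if all its values on $A$, intermediate ones included, have size at most $h$. Let $h_k(M,N,L)$ be the least integer $h$ such that some list of at most $k$ formulas solves every $L$-instance with $h$ bits.

The list may depend on $M,N,L$, and the formulas may be arbitrarily long.

### 1.3 Contribution: the price of a code with few paths

- **Number of formulas (theorem 1).** Solving all generic instances requires at least $K$ formulas, and $NK$ are enough. Solving all instances requires at most $\Sigma$. For $N=\lfloor M/2\rfloor$, the answer in both cases is $2^M$ up to a polynomial factor.
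- **A cubic law (theorem 2).** Fix $M$ and $N$. Then $h_k=\Theta(L^3)$ for every $k<K$, while $h_k=O(L)$ for $k\ge\Sigma$.
- **Exponential size (theorem 3).** Let $M=2N\ge20$ be a multiple of 4, and let $L$ be at least a large constant times $M$. Then $h_1=2^{\Theta(M)}L^3$, and $k\,h_k=\Omega(2^{M/4}L)$ for $k\le 2^{M/4-5}$.

These bounds concern paths and binary size, not running time. A polynomial-time code can have exponentially many paths.

### 1.4 Relation to the state-of-the-art

#### 1.4.1 Binary size in linear programming

The analyses in [4, 8] give upper bounds for algorithms which round. The recent strongly polynomial algorithms (see [11] and the work of OpenAI described there) also keep numbers short, and they use comparisons. These results do not say what is necessary. The exponential growth studied in [6] concerns one elimination scheme.

#### 1.4.2 Branching and closed forms

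Smale [15] bounded the branching needed to find roots of polynomials, through the absence of a continuous choice of a root. That obstruction is absent here. The obstruction used below comes from leading monomials, in the spirit of Bröcker's work on separation by polynomials [3].

On the positive side, Warren's barycentric coordinates [17] give one rational formula for an interior point when the matrix is fixed and only the right-hand side varies. Bliman [2] shows that strict inequalities with a parameter in a compact set have polynomial solutions. I know of no earlier bound on the number of formulas for a variable matrix.

#### 1.4.3 Borrowed tools

The closest lower bounds are those of Mulmuley [13], on parallel time without bit operations, and Telgarsky [16], on the degree of rational approximations of neural networks. Both use parametric families with many oscillations, as theorem 3 does. Here the bound is on the size of the numbers, for integer inputs of bounded size and any number of operations.

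The following ideas are taken from earlier work.

- The rational switch of lemma 2 and the integral of lemma 5 come from Newman [14].
- Lemma 3 is the coset configuration on an acnodal curve studied by Lin and Swanepoel [12]. Füredi and Palásti [7] use such planar configurations to obtain many triangles.
- Lemma 6 is a simple case of Heath-Brown's determinant method [9]. Related bounds are in Kieffer [10].
- The folding in lemma 8 follows Ben-Tal and Nemirovski [1] and Yarotsky [18].

### 1.5 Overview

| Number $k$ of formulas | Setting | Result |
|---|---|---|
| $k<K$ | generic instances, no bound on entries | impossible |
| $k=NK$ | generic instances, no bound on entries | possible |
| $k<K$ | $M,N$ fixed, $L\to\infty$ | $\Theta(L^3)$ bits |
| $k\ge\Sigma$ | $M,N$ fixed, $L\to\infty$ | $O(L)$ bits |
| $k=1$ | setting of theorem 3 | $2^{\Theta(M)}L^3$ bits |
| $k\le2^{M/4-5}$ | setting of theorem 3 | $\Omega(2^{M/4}L/k)$ bits |

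Table 1: Solving $Ax>\mathbf 0$ with $k$ formulas.

## 2 Formulas for linear feasibility

The upper bounds use one candidate for each nonempty set $S$ of at most $N$ rows:

$$x_S=A_S^T\,\mathrm{adj}(A_SA_S^T)\,\mathbf 1 .$$

When $L$ is known, the candidates can be blended into the single formula of table 2. Its loops have fixed lengths, so it contains no test.

> **One_formula**$(A)$
>
> $J\leftarrow4N(L+\lceil\log_2M\rceil)$, $\quad e\leftarrow J+M$
>
> $\Pi(z)$ denotes $\prod_{j=0}^J(2^j+z)$
>
> $\theta(z)$ denotes $\Pi(z)^{2e}\big/\big(\Pi(z)^{2e}+\Pi(-z)^{2e}\big)$
>
> for each $S$: $\ \omega_S\leftarrow\prod_{m=1}^M\theta(2A_mx_S-1)$
>
> return $\sum_S\omega_Sx_S$

Table 2: A single formula for all $L$-instances.

### 2.1 Prerequisites of the proof

Suppose that the entries of $A$ are polynomials in some parameters, and that a formula runs without division by zero for one choice of them. Then each of its values is a rational function of the parameters. This function is defined, and equals the computed number, wherever the formula runs.

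In one variable, the degree of a sum, product or quotient is at most the sum of the two degrees. Similarly, its size is at most the sum of the two sizes plus one. In particular, a fixed formula uses $O(L)$ bits on $L$-instances.

Two classical facts are also used. There is a prime in $(Y,2Y]$ for every real $Y\ge1$, and

$$\int_0^\infty\ln\left|\frac{1+u}{1-u}\right|\frac{du}u=\frac{\pi^2}2 .$$

### 2.2 An overview of the key mechanisms

#### 2.2.1 Ideas behind the lower bounds

Consider the four inequalities

$$0<\xi<1,\qquad y(\varepsilon-\xi)>0,\qquad y(1-\varepsilon-\xi)>0 .$$

For small $\varepsilon$, a solution is near 0 when $y>0$ and near 1 when $y<0$. A rational function of $y$ cannot make this jump at all scales of $|y|$. Making it over $L$ scales, with $\varepsilon=2^{-L}$, costs degree about $L^2$. A function of that degree takes values of about $L^3$ bits at most $L$-bit integers.

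The proof turns this example into $K$ small cells, pairwise far apart, which are selected by the signs of the rows. For theorem 3, it builds instead a system whose solutions jump exponentially many times, because they compute a ceiling.

#### 2.2.2 Structure of the proof

- Lemmas 1 and 2 give the upper bounds.
- Lemmas 3 and 4 build the small cells.
- Lemma 5 converts jumps into degree.
- Lemmas 6 and 7 convert degree into binary size.
- Lemma 8 builds the system which computes a ceiling.
- Theorem 1 uses lemmas 1 and 4. Theorem 2 uses lemmas 2, 4, 5 and 7. Theorem 3 uses lemmas 2, 5, 7 and 8.

### 2.3 Proof

**Lemma 1.** For every instance $A$, some candidate satisfies $Ax_S\ge\mathbf 1$.

*Proof.* Let $x^*$ minimize $\|x\|_2^2$ subject to $Ax\ge\mathbf 1$. It is a nonzero, nonnegative combination of tight rows. By Carathéodory's theorem, $x^*=A_S^Tu$ for a set $S$ of linearly independent tight rows. Then $A_SA_S^Tu=\mathbf 1$, so $x_S=\det(A_SA_S^T)\,x^*$. This determinant is a positive integer. □

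**Lemma 2.** The formula of table 2 solves every $L$-instance with $O\big(\Sigma M^5(L+\log M)^3\big)$ bits.

*Proof.* Expand the cofactors by the Leibniz formula. The numbers $A_mx_S$, and all values used to compute them, are integers bounded by $N^{2N+1}4^{NL}$. Hence $|2A_mx_S-1|\le2^J$.

The numbers $\Pi(z)$ and $\Pi(-z)$ never vanish together, so $\theta$ is defined and $0\le\theta\le1$. Let $1\le z\le2^J$. Every ratio $|2^j-z|/(2^j+z)$ is at most 1, and the one with $2^j\le z<2^{j+1}$ is at most $1/3$. Thus $\theta(z)\ge1/2$ and $\theta(-z)\le9^{-e}$.

If $Ax_S\ge\mathbf 1$, then $\omega_S\ge2^{-M}$. Otherwise some integer $A_mx_S$ is at most 0, and $\omega_S\le9^{-e}$. By lemma 1 the first case occurs, so the output $x$ satisfies, for every $m$,

$$A_mx\ge2^{-M}-2^{M+J}9^{-e}>0 .$$

The values of $\Pi$ have size $O(J^2)$, those of $\theta$ have size $O(eJ^2)$, and each $\omega_S$ has size $O(MeJ^2)$. The sum has $\Sigma$ terms, and $MeJ^2=O(M^5(L+\log M)^3)$. □

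**Lemma 3.** There are a real $M\times N$ matrix $G^0$ and a family $\mathcal B$ of at least $K$ sets of $N$ rows with the following properties.

1. Any $N-1$ rows of $G^0$ are linearly independent.
2. For each $B\in\mathcal B$, there is a unit vector $p_B$ such that $G^0_mp_B=0$ if and only if $m\in B$.

*Proof.* Choose a residue $a$ for which

$$\mathcal B=\Big\{B\subseteq\{1,\dots,M\}:\ |B|=N,\ \sum_{m\in B}m\equiv a \pmod M\Big\}$$

has at least $\binom MN/M=K$ members.

Let $\mathcal T$ be the space of homogeneous polynomials of degree $N-2$ in $\cos\phi$ and $\sin\phi$. It has dimension $N-1$, and it is spanned by the harmonics of orders $N-2,N-4,\dots$ A nonzero element of $\mathcal T$ has at most $N-2$ zeros modulo $\pi$. Put

$$V=\mathcal T\oplus\mathbb R\cos\big(N\phi-\pi a/M-N\pi/2\big),\qquad \phi_m=\pi m/M .$$

Identify $V$ with $\mathbb R^N$, and let $G^0_m$ be evaluation at $\phi_m$. Any $N-1$ of these evaluations are already independent on $\mathcal T$.

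Expanding in complex exponentials gives

$$\prod_{m\in B}\sin(\phi-\phi_m)\in2^{1-N}\cos\Big(N\phi-\sum_{m\in B}\phi_m-N\pi/2\Big)+\mathcal T .$$

For $B\in\mathcal B$, the sum of the $\phi_m$ is $\pi a/M$ modulo $\pi$, so this product lies in $V$. It vanishes at $\phi_m$ exactly when $m\in B$. Normalize it to obtain $p_B$. □

The vectors $p_B$ are pairwise non-parallel, since their zero sets differ.

**Lemma 4.** There is a constant $C=C(M,N)$ such that the following holds for every integer $H\ge C$. There are an integer matrix $G$ with entries bounded by $CH$, and sign vectors $\sigma^B$ for $B\in\mathcal B$, such that $\mathrm{Diag}(\sigma^B)G$ is a generic instance whose solutions all satisfy

$$p_B^Tx>0,\qquad\Big\|\frac x{p_B^Tx}-p_B\Big\|_2\le\frac CH .$$

*Proof.* The product of all $N\times N$ minors is a nonzero polynomial of degree at most $\binom MN$ in each entry. So it cannot vanish on a whole grid with $\binom MN+1$ consecutive integers for each entry. Hence there is an integer matrix $G=HG^0+O(1)$ with no vanishing $N\times N$ minor.

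Fix $B\in\mathcal B$ and $b\in B$. The rows of $G^0_{B\setminus b}$ are independent and orthogonal to $p_B$. So, for large $H$, the equations

$$G_{B\setminus b}\,r_b=\mathbf 0,\qquad p_B^Tr_b=1$$

have a unique solution, and $r_b=p_B+O(1/H)$. Since $G_B$ is invertible, $G_br_b\ne0$. Define

$$\sigma^B_b=\mathrm{sign}(G_br_b)\ \ (b\in B),\qquad\sigma^B_m=\mathrm{sign}(G^0_mp_B)\ \ (m\notin B).$$

The $N$ inequalities indexed by $B$ say exactly that $x$ is a positive combination of the $r_b$. For large $H$, every $r_b$ strictly satisfies the other inequalities. So the solutions are exactly these positive combinations, and $x/p_B^Tx$ is a convex combination of the $r_b$. □

**Lemma 5.** Let $r=f/g$, where $f,g$ are nonzero real polynomials of degree at most $D$. Put $\Delta_r(a,u)=\big|\ln|r(a+u)/r(a-u)|\big|$. Then, for every integer $T\ge1$ and with an absolute constant $C_1$,

$$\int_0^\infty\Delta_r(0,u)\frac{du}u\le\pi^2D,\qquad\sum_{j=1}^T\int_0^{1/2}\Delta_r(j,u)\frac{du}u\le C_1D\ln(2T).$$

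*Proof.* Factor $f$ and $g$ over $\mathbb C$. There are at most $2D$ roots. A root $z$, at distance $\rho=|z-a|$ from $a$, contributes at most $\ln\big|\frac{\rho+u}{\rho-u}\big|$ to $\Delta_r(a,u)$. The integral of this against $du/u$ is at most $\pi^2/2$. This gives the first bound.

If $\rho\ge1$ and $u\le1/2$, the contribution is at most $4u/\rho$, and its integral over $(0,1/2)$ is at most $2/\rho$. At most two integers $j$ satisfy $|z-j|<1$. Over the other $j\le T$, the sum of $2/|z-j|$ is $O(\ln 2T)$. □

**Lemma 6.** Let $r\in\mathbb Q(t)$ have degree $D\ge1$, and let $h\ge0$, $H\ge1$. At most $18D\,4^{h/D}\sqrt H$ integers $t\in[1,H]$ give a finite value $r(t)$ of size at most $h$.

*Proof.* Write $r=p/q$ with coprime integer polynomials whose coefficients, taken together, have no common factor. Put $g(t)=\gcd(p(t),q(t))$ and $Y=4\cdot4^{h/D}\sqrt H$. Choose a prime $\ell\in(Y,2Y]$.

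One of $p,q$ is nonzero modulo $\ell$. So $\ell$ divides $g(t)$ on at most $D$ residue classes, which contain at most $D(H/\ell+1)$ integers of $[1,H]$. Set these integers aside.

Suppose that $2D$ of the remaining counted integers, $t_1,\dots,t_{2D}$, are congruent modulo $\ell$. Let $W$ be the square integer matrix whose row $j$ is

$$\Big(t_j^i\,\frac{p(t_j)}{g(t_j)},\ \ t_j^i\,\frac{q(t_j)}{g(t_j)}\Big)_{0\le i<D}.$$

The size assumption gives

$$|\det W|\le(2D)!\;2^{2Dh}H^{D(D-1)} .$$

The $2D$ polynomials $t^ip,\ t^iq$ have degree less than $2D$. They are linearly independent, because $p,q$ are coprime and one of them has degree $D$. Therefore $\det W\cdot\prod_jg(t_j)$ is a nonzero integer multiple of $\prod_{i<j}(t_j-t_i)$.

It follows that $\det W$ is a nonzero multiple of $\ell^{D(2D-1)}$. Hence

$$\ell\le(2D)^{\frac2{2D-1}}\;2^{\frac{2h}{2D-1}}\;H^{\frac{D-1}{2D-1}}\le Y,$$

which is a contradiction. So the total count is at most $2D\ell+D(H/\ell+1)\le18D\,4^{h/D}\sqrt H$. □

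**Lemma 7.** Let the entries of $A(t)$ be affine in $t$, with rational coefficients. Suppose that a formula solves $A(t)$ with $h$ bits for at least $H^{3/4}$ integers $t\in[1,H]$. If one of its values has degree at least $d$, where $1\le d\le H^{1/8}/36$, then

$$h\ge\frac{d\,\log_2H}{16}.$$

*Proof.* Consider the first value whose degree $D$ is at least $d$. It is either an entry of $A(t)$ or the result of an operation on two values of degree less than $d$. So $D\le2d$. Lemma 6 gives

$$H^{3/4}\le36d\,4^{h/d}\sqrt H\le4^{h/d}H^{5/8}.\qquad\square$$

**Lemma 8.** Let $n\ge1$ and $T=2^n$, and let $R\ge2$ be an integer. There is a $(4n+8)\times(2n+4)$ matrix $A(t)$, affine in $t$, with the following properties for every integer $t\in[1,TR]$ not divisible by $R$. Put $\tau=t/R$.

1. $A(t)$ is an instance with entries bounded by $2T^2R^2$.
2. A fixed ratio $\xi$ of two coordinates satisfies $|\xi-\lceil\tau\rceil|<1/(2R)$ at every solution.
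3. Another fixed ratio $\eta$, with the same denominator, satisfies $|\eta|<1/R$ when $\lceil\tau\rceil$ is odd, and $|\eta-1|<1/R$ when $\lceil\tau\rceil$ is even.

*Proof.* Put $c_j=2^{n-j}$. Call $w\in\mathbb R^{n+1}$ a *fold* of $z\in[-T,T]$ if

$$w_1>|z|,\qquad w_{j+1}>|w_j-c_j|\quad(1\le j\le n).$$

These are $2n+2$ linear inequalities. Let $w^*(z)$ be the vector defined by the corresponding equalities. Put

$$\Psi(w)=\sum_{j=1}^n(2c_jw_j-c_j^2)+w_{n+1},$$

and let $\varphi$ be the piecewise linear function which interpolates $z^2$ at the integers.

*The exact fold.* By induction, $w_j^*\in[0,2c_j]$ for $j\le n$, and $w^*_{n+1}\in[0,1]$. The function $\varphi$ is even, it is the identity on $[0,1]$, and it satisfies $\varphi(u)=\varphi(u-c)+2cu-c^2$ for every integer $c$. Telescoping gives $\Psi(w^*(z))=\varphi(z)$. Since $c_1,\dots,c_{n-1}$ are even and $c_n=1$, the number $w^*_{n+1}(z)$ is the distance from $z$ to the odd integers.

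*Other folds.* Any fold is obtained from $w^*$ by introducing its $n+1$ slacks one at a time. A slack $\delta$ at position $j\le n$ raises $w_j$ by $\delta$, and it moves each later coordinate by at most $\delta$. So it raises $\Psi$ by at least

$$\Big(2c_j-\sum_{i=j+1}^n2c_i-1\Big)\delta=\delta .$$

The same holds at position $n+1$. Therefore

$$\Psi(w)\ge\varphi(z)+|w_{n+1}-w^*_{n+1}(z)| .\tag{1}$$

*The system.* The unknowns are $\xi,w,w'$. Require that $|\xi|<T$, that $w$ is a fold of $\xi$, that $w'$ is a fold of $\tau$, and that

$$\Psi(w)+\Psi(w')-\xi-(2\xi-1)\tau<R^{-2}.\tag{2}$$

Homogenize with one more unknown, required to be positive, and multiply all rows by $R^2$. This gives an integer matrix $A(t)$ with the stated shape and entry bound. Put $\eta=w_{n+1}$.

Consider the function $\gamma(\xi)=\varphi(\xi)+\varphi(\tau)-\xi-(2\xi-1)\tau$. It vanishes at $\xi=\lceil\tau\rceil$, and its slope on $(j,j+1)$ is $2(j-\tau)$. As $\tau$ is at distance at least $1/R$ from the integers,

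$$\gamma(\xi)\ge\frac2R\,|\xi-\lceil\tau\rceil| .$$

Taking $\xi$ close to $\lceil\tau\rceil$ and small slacks gives a solution. Conversely, by (1) and (2), every solution satisfies

$$\frac2R\,|\xi-\lceil\tau\rceil|+|\eta-w^*_{n+1}(\xi)|<R^{-2}.$$

This gives property 2. Property 3 follows because $w^*_{n+1}$ is 1-Lipschitz and $R^{-2}+1/(2R)\le1/R$. □

**Theorem 1.** Let $2\le N\le M$.

1. A list which solves every generic instance has at least $\frac1N\binom{M-1}{N-1}$ formulas.
2. Some list of $\binom{M-1}{N-1}$ formulas solves every generic instance.
3. Some list of $\Sigma$ formulas solves every instance.

*Proof.* *Part 1.* Apply lemma 4, with $H$ so large that no line through the origin meets two of the closed balls of radius $C/H$ around the $p_B$. Consider the matrices $\mathrm{Diag}(y)G$, where $y$ is an integer vector with sign pattern $\sigma^B$. They are generic instances, and their solutions are those described in lemma 4.

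Discard the formulas which solve none of these instances. Each remaining formula has output $P(y)/q(y)$, where $q$ is a polynomial and $P$ is a nonzero vector of polynomials. Let $D$ bound the degrees of all these $P$. For a positive integer $t$, substitute

$$y_m=\sigma^B_m\,t^{(D+1)^m}.$$

Distinct monomials become distinct powers of $t$. Hence $P(y)=\pm t^E(c+o(1))$ as $t\to\infty$, where the exponent $E$ and the vector $c\ne\mathbf 0$ depend on the formula but not on $B$.

If the formula solves this instance for infinitely many $t$, then the line $\mathbb Rc$ meets the ball around $p_B$. This happens for at most one $B$. But every $B$ needs such a formula, so the list has at least $|\mathcal B|\ge K$ members.

*Part 2.* For a generic instance, the cone $\{Ax\ge\mathbf 0\}$ is pointed and contains a point with $A_Mx>0$. So it has an extreme ray $r$ with $A_Mr=1$. This ray is tight on a set $S\subseteq\{1,\dots,M-1\}$ of $N-1$ rows. By genericity, $A_mr>0$ for every $m\notin S$.

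Given $S$, Cramer's rule computes $r$, and also the solution $x^0$ of $A_{S\cup\{M\}}x^0=\mathbf 1$. Output

$$x=x^0+\kappa r,\qquad\text{where}\quad\kappa=1+\sum_{m\notin S}z_m^2,\quad z_m=\frac{A_mx^0}{A_mr}.$$

Then $A_mx=1$ for $m\in S$, and $A_mx=(A_mr)(\kappa+z_m)>0$ for $m\notin S$. There is one such formula for each of the $\binom{M-1}{N-1}$ sets $S$.

*Part 3.* This is lemma 1. □

**Theorem 2.** Fix $2\le N\le M$, and let $L\to\infty$. Then $h_k(M,N,L)=\Theta(L^3)$ for $1\le k<K$, and $h_k(M,N,L)=O(L)$ for $k\ge\Sigma$. The lower bound already holds on generic instances.

*Proof.* The upper bounds follow from lemma 2 and from part 3 of theorem 1. For the lower bound, let $k<K$ formulas solve all generic $L$-instances with $h$ bits. All constants below depend only on $M$ and $N$. Apply lemma 4 with $H=2^{\lfloor L/|\mathcal B|^2\rfloor}$.

*Reduction to one variable.* For each pair $e=\{B,B'\}$ of members of $\mathcal B$, let $E_e$ be the set of rows where $\sigma^B$ and $\sigma^{B'}$ differ. Draw independent integers $t_e\in[H^{7/8},H]$, each with probability proportional to $1/t_e$. Put

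$$y_m=\prod_{e:\ m\in E_e}t_e,\qquad A^B=\mathrm{Diag}(\sigma^B)\,\mathrm{Diag}(y)\,G .$$

For large $L$, these are generic $L$-instances. Since $k<|\mathcal B|$, at every draw some formula solves two of them with $h$ bits.

So there are a fixed formula and a fixed pair $e=\{B,B'\}$ for which this has probability at least $1/(k|\mathcal B|^2)$. By averaging, fix all variables except $t=t_e$ without decreasing this probability.

Write $A(t)$ for $A^B$. It is affine in $t$, and $A(-t)=A^{B'}$. We obtain a set $Z$ of integers in $[H^{7/8},H]$ with

$$\sum_{t\in Z}\frac1t\ge c\ln H,$$

such that the formula solves both $A(t)$ and $A(-t)$ with $h$ bits for every $t\in Z$. In particular, $|Z|\ge H^{3/4}$ for large $L$.

*The degree.* Let $d$ be the largest degree of a value of the formula on $A(t)$. Its output is $P(t)/q(t)$, where the components of $P$ have degree at most $Nd$. Choose linear forms $\lambda,\lambda'$ with

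$$\lambda(p_B)=\lambda'(p_{B'})=0,\qquad\lambda(p_{B'})=\lambda'(p_B)=1,$$

and put $f=\lambda(P)$ and $g=\lambda'(P)$.

For $t\in Z$, lemma 4 shows that $g(t)$ and $f(-t)$ are nonzero, and that both $f(t)/g(t)$ and $g(-t)/f(-t)$ are $O(1/H)$. So, for large $L$, the set $Z$ is contained in

$$U=\big\{t\ge H^{7/8}:\ H\,|f(t)g(-t)|\le|f(-t)g(t)|\big\}.$$

On $U$ we have $\Delta_{f/g}(0,t)\ge\ln H$, except at finitely many points. Lemma 5 gives $\int_Udt/t\le\pi^2Nd/\ln H$.

The set $U$ is defined by a polynomial inequality of degree at most $4Nd$, so it has at most $4Nd+1$ components. On each one, the sum of $1/t$ over the integers exceeds the integral by at most $H^{-7/8}$. Therefore

$$c\ln H\le\frac{\pi^2Nd}{\ln H}+(4Nd+1)H^{-7/8},$$

and so $d\ge c'\ln^2H$.

*The size.* Lemma 7, applied with the degree bound $c'\ln^2H$, gives $h=\Omega(\ln^3H)=\Omega(L^3)$. □

**Theorem 3.** There are absolute constants $c,C_0>0$ with the following property. Let $M\ge20$ be a multiple of 4, let $N=M/2$, and let $L\ge C_0M$. Then

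$$h_k(M,N,L)\ge\frac{c\,2^{M/4}L}k\qquad\text{for }1\le k\le2^{M/4-5},$$

and

$$\frac{c\,2^{M/4}L^3}M\le h_1(M,N,L)\le C_0\,2^MM^5L^3 .$$

*Proof.* The upper bound is lemma 2. For the lower bounds, apply lemma 8 with

$$n=M/4-2,\qquad T=2^n,\qquad R=2^{\lfloor(L-1)/2\rfloor-n},\qquad H=TR .$$

This gives $T(R-1)$ matrices $A(t)$, all of them $L$-instances. If $C_0$ is large enough, then

$$R\ge2^{L/3},\qquad R\ge20T^3,\qquad TL^2\le H^{1/8}/36 .$$

*Lists of $k\le T/8$ formulas.* Suppose that the list solves all $L$-instances with $h$ bits. One formula does so for at least $TR/(2k)\ge H^{3/4}$ of the $A(t)$. Let $d$ be the largest degree of its values.

Call an interval $(j-1,j)$ *busy* if it contains at least six solved values of $\tau$. If $b$ intervals are busy, then $TR/(2k)\le5T+bR$. Hence $b\ge T/(4k)\ge2$. In particular, $\xi$ is not constant, so $d\ge1$.

The function $\psi=\xi-\tau/4$ has degree at most $2d+1$. Let $a_i<a_i'$ be the first and last solved values in the $i$-th busy interval. Since $a_i'-a_i\ge5/R$, lemma 8 gives

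$$\psi(a_i')-\psi(a_i)<\frac1R-\frac5{4R}<0 .$$

If the next busy interval is $s\ge1$ units further on, then

$$\psi(a_{i+1})-\psi(a_i')>s-\frac1R-\frac{s+1}4>0 .$$

So $\psi$ has a pole or a critical point in each of the $b-1$ intervals $(a_i,a_{i+1})$. It has at most $3(2d+1)$ such points. Thus $b\le10d$, and $d\ge\max\big(1,T/(40k)\big)$. Lemma 7, applied with this bound, gives $h=\Omega(TL/k)$.

*One formula.* Now a single formula solves all the $A(t)$ with $h$ bits. Let $d$ again be the largest degree of its values. Write $r=\eta/(1-\eta)=f/g$, with coprime polynomials in $\tau$ of degree at most $2d$.

At the non-integer multiples of $1/R$ in $(0,T)$, lemma 8 gives

$$R^2f^2<4g^2\ \text{ if }\lceil\tau\rceil\text{ is odd},\qquad R^2g^2<4f^2\ \text{ if }\lceil\tau\rceil\text{ is even}.\tag{3}$$

The two polynomials $R^2f^2-4g^2$ and $R^2g^2-4f^2$ are nonzero, and together they have at most $8d$ roots. Among the intervals $[t/R,(t+1)/R]\subset(0,T)$ with non-integer ends, (3) therefore holds throughout all but at most $8d$.

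Let $1\le j<T$ and $R^{-1/2}\le u\le1/2$. The ceilings of $j-u$ and $j+u$ have opposite parities. Unless one of these two points lies in an exceptional interval,

$$\Delta_r(j,u)\ge2\ln(R/2)\ge\ln R .$$

Each exceptional interval removes measure at most $R^{-1/2}$ for $du/u$. So lemma 5 gives

$$\ln R\,\Big((T-1)\ln\frac{\sqrt R}2-\frac{8d}{\sqrt R}\Big)\le2C_1d\ln(2T).$$

Since $\ln R\le\sqrt R$, it follows that $d\ge c'TL^2/n$, for an absolute constant $c'\in(0,1]$. For large $C_0$, this bound lies between 1 and $H^{1/8}/36$. Lemma 7 then gives $h=\Omega(TL^3/n)$. □

**Remark.** Take any iteration whose starting point and update are formulas, and which uses comparisons only to decide when to stop. An example is the Newton descent on $F_A$ with no ceiling and with the constant step $1/2$ suggested in [4].

If it solves all $L$-instances in fewer than $k$ steps with numbers of $h$ bits, it provides a list of $k$ formulas. In the setting of theorem 3, either $k>2^{M/4-5}$ or $kh\ge c\,2^{M/4}L$. So no rational change of potential, direction or step size makes such an iteration polynomial in the binary model. This argument does not cover step sizes chosen by comparisons, since these can create exponentially many paths.

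### 2.4 Conclusion

Linear inequalities have no analogue of Cramer's rule. On generic instances, the number of formulas needed is $\binom{M-1}{N-1}$ up to a factor $N$. Knowing the length of the entries allows a single formula, but the numbers then have cubic size in that length, and exponential size in the dimension when $M=2N$. The ceiling of the self-concordant Perceptron, or some other source of exponentially many paths, is therefore necessary in this model.

The factor $N$ in theorem 1, the behaviour of $h_k$ for $K\le k<\Sigma$, and the exact base of the exponential in theorem 3 remain open.

## APPENDIX

### Reduction to rows of comparable norms

The hard instances of theorems 1 and 2 have rows of very different norms. This is not essential.

Given an instance $A$, put $\Gamma=\sum_m\|A_m\|_2^2$ and

$$A'=\begin{pmatrix}A&\Gamma\mathbf 1\\ \mathbf 0^T&-\Gamma\end{pmatrix}.$$

All rows of $A'$ have norm between $\Gamma$ and $\sqrt2\,\Gamma$. If $Ax>\mathbf 0$, then $(x,z)$ solves $A'$ for every small enough $z<0$. Conversely, a solution $(x,z)$ of $A'$ has $z<0$, and hence $Ax>-\Gamma z\mathbf 1>\mathbf 0$.

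The matrix $A'$ is computed from $A$ by a formula, and its entries have $2L+O(\log M)$ bits. So consider any list which solves the $(M+1)\times(N+1)$ instances whose row norms differ by a factor at most $\sqrt2$. It yields a list of the same length for all $M\times N$ instances. The lower bounds $K$ and $\Omega(L^3)$ therefore hold for this restricted class too.
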